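# The Exact Limit of Subsampling for Large-Scale Bayesian Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling algorithms for Bayesian variable selection use few data at each iteration, but it has not been known how much of the data a posterior sampler can leave unread altogether. This paper answers the question for spike-and-slab linear regression with independent Gaussian covariates, without a minimum signal condition. Let there be $N$ observations, $p$ variables and $k$ expected signals, and let the slab variance be fixed. When $k\ll N\ll k^2$, an explicit fraction of the design matrix, always less than one eighth, is a sharp threshold. Above it, a linear-time algorithm samples the full-data posterior with total variation error tending to zero. Below it, the error of every algorithm tends to one. In the same regime, algorithms that subsample whole observations, including stochastic gradient MCMC, must read almost all of them. When $N\gg k^2$, the number of entries needed to draw a model is of order $pk^2/\log p$, which does not depend on $N$. The results extend to polynomially many independent draws.

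## 1. Introduction

Much of Bayesian computing for big data rests on subsampling. Examples include stochastic gradient Markov chain Monte Carlo (MCMC) algorithms (Welling & Teh, 2011), mini-batch Metropolis–Hastings algorithms (Korattikara et al., 2014; Bardenet et al., 2017) and bandit algorithms for discrete sampling (Chen & Ghahramani, 2016). Song et al. (2020) carried the idea over to high-dimensional variable selection, by treating the model indicator as a latent variable in stochastic gradient Langevin dynamics. All of these methods make an iteration cheap. Whether they reduce the total cost is a separate question. For regular models of fixed dimension, Nagapetyan et al. (2017) and Johndrow et al. (2020) gave largely negative answers.

For variable selection the question has remained open. To obtain model probabilities, Song et al. (2020) assume a strongly log-concave posterior and a fixed gap between the average log-likelihoods of the two best models. The gap excludes variables whose inclusion is in doubt. The other samplers with guarantees use all of the data. Yang et al. (2016) proved rapid mixing under a condition separating large from small coefficients. For Gaussian designs, Kumar et al. (2025) removed that condition when $N\gtrsim k^3\log^3p$, and Chen et al. (2026) reduced the running time. Kumar et al. (2026) lowered the requirement to $N\gtrsim k^{3/2}\log^2p+k\log^3p$. Adaptive measurement is known to help in estimation and support recovery (Cesa-Bianchi et al., 2011; Haupt et al., 2011; Malloy & Nowak, 2014). Posterior sampling asks for something different. The sampler must reproduce, with the right frequencies, even the false selections that the unread data would have caused.

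This paper determines how much subsampling can save. It proposes an algorithm that samples the full-data posterior from a small part of the design matrix, with all preprocessing counted, and proves that no algorithm can read a smaller fraction. It also proves that, while the posterior is uncertain about the model, mini-batches of whole observations cannot save any fixed fraction of the data.

Several ingredients come from earlier work. Fixing the clear signals and comparing the remaining posterior with a product measure is the strategy of Kumar et al. (2025). Measuring covariates only on individuals with extreme responses is the selective genotyping of Lander & Botstein (1989) and Darvasi & Soller (1992). The algorithm also uses iterative hard thresholding (Blumensath & Davies, 2009) and the Bernoulli factory of Huber (2016).

## 2. A Brief Review of Bayesian Variable Selection with Subsampling

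Consider the model

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,I_N),\qquad \beta_j\sim\Pi_0=(1-k/p)\,\delta_0+(k/p)\,N(0,\tau^2),\tag{1}$$

where the $\beta_j$ are independent, the $N\times p$ matrix $X$ has independent standard normal entries, and $k$ and $\tau$ are known. Up to scaling, this is the model of Kumar et al. (2025, 2026). Let $x_i^T$ and $X_j$ denote the rows and columns of $X$, and let $X_T$ denote the columns indexed by a set $T$. Let $\gamma_j=1(\beta_j\ne0)$, let $D=(X,y)$, and let $\Pi$ denote the posterior given $D$.

A *sampler* is any randomized algorithm that is given $y$, reads entries of $X$ in an adaptively chosen order, and returns $M$ draws. Its cost is the largest number of distinct entries that it reads on any input. Its error is

$$\mathrm{err}=E\,d_{\rm TV}\{\mathcal L(\text{output}\mid D),\ \Pi^{\otimes M}\},$$

where the expectation is under (1). Lower bounds are proved for samplers that return only the models $\gamma$, so they also apply to samplers that return $\beta$. The algorithm of Song et al. (2020) is a sampler that reads a mini-batch of whole rows at each iteration.

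The difficulty of the problem is governed by

$$m=\frac{k}{\tau\sqrt N},\qquad \mu=\lim_{p\to\infty}\frac{\log(Mm)}{\log p}.$$

Here $m$ is, in order of magnitude, the expected number of nonzero coefficients that lie within one standard error of zero. We write $\ell=\log p$, and $Z$ denotes a standard normal variable.

## 3. A Residual Screening Algorithm

The algorithm discards most columns after a cheap random screen. A screen occasionally discards a column that the posterior would have selected, and this biases the draws. The following lemma removes the bias without computing the probability of discarding.

**Lemma 1.** *Let $\rho\in(0,1)$ be known, and suppose that a coin has unknown probability of heads $\delta\le(1-\rho)/2$. Then a Bernoulli variable with mean $\rho/(1-\delta)$ can be generated with at most 38 tosses on average.*

Once a column has passed the screen and been read in full, the screen can be repeated on it with no further reading. These repetitions supply the coin. A column that passes with probability $1-\delta$ is then selected with overall probability exactly $\rho$.

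### 3.1. Sampling under Model Uncertainty

Let $0<\mu<1$. Put $\lambda=\mu/\{\mu+M(1-\mu)\}$ if $M$ is fixed, and $\lambda=0$ if $M\to\infty$. For $a>0$, define

$$\phi(z)=\min\Big\{1,\frac{(|z|/a-1+\lambda)_+}{\lambda}\Big\},\qquad \psi=\frac1{1-\lambda+\lambda\phi},\qquad g=\phi\psi,\tag{2}$$

with $\phi(z)=1(|z|\ge a)$ when $\lambda=0$. The function $t(a)=E\{Z^2g(Z)\}$ decreases continuously and strictly from 1 to 0. Let $a_*$ solve $t(a_*)=\mu$, and define

$$c_*=E\,\phi(Z)\quad\text{at }a=a_*.\tag{3}$$

For a set $T$ of variables, put $\Sigma=(X_T^TX_T+\tau^{-2}I)^{-1}$, $N'=N-|T|$ and

$$R_T=(I+\tau^2X_TX_T^T)^{-1}=I-X_T\Sigma X_T^T.$$

For $j\notin T$, define

$$\hat z_j=X_j^TR_Ty/\sqrt N,\qquad Q_j(db)\propto\exp(\sqrt N\hat z_jb-N'b^2/2)\,\Pi_0(db).$$

Thus $Q_j$ is a mixture of a point mass at zero and a normal distribution. Let $\pi_j=Q_j(b\neq0)$ and $\rho_j=1-(1-\pi_j)^M$. The algorithm uses a fixed $a<a_*$, together with the constants

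$$t=t(a)>\mu,\qquad V=E[Z^2\phi(Z)\{1-\phi(Z)\}\psi(Z)^2]+t-\mu.$$

**Algorithm 1.** [Residual Screening for Bayesian Variable Selection]

(i) (Pilot) Set $n=\lceil N/\ell^4\rceil$, $\hat\beta=0$ and $v=1+4\tau^2k$. Using the next $n$ rows, add $n^{-1}\sum_ix_i(y_i-x_i^T\hat\beta)$ to $\hat\beta$. Set to zero all components of absolute value at most $h=\ell\sqrt{v/n}$. If $v>2$, replace $v$ by $1+8kh^2$ and repeat the update. Let $T$ be the final support of $\hat\beta$, and let $\mathcal I$ be the set of unused rows. Read $X_T$, and compute $r_i=y_i-x_i^T\hat\beta$ for $i\in\mathcal I$.

(ii) (Screening) Treat the columns $j\notin T$ independently. Exempt column $j$ from screening with probability $1/\ell$. Otherwise, draw independent $\xi_{ij}\sim\text{Bernoulli}\{\phi(r_i)\}$ for $i\in\mathcal I$, read the entries with $\xi_{ij}=1$, and compute

$$\zeta_j=N^{-1/2}\sum_{i\in\mathcal I}\xi_{ij}\psi(r_i)r_iX_{ij}.$$

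Discard the column if $|\zeta_j|\le\ell^{1/4}$. Let $\delta_j=\mathrm{pr}(|\zeta_j|\le\ell^{1/4}\mid D)$, which need not be computed.

(iii) (Correction) Read every remaining column in full. Activate an exempt column with probability $\min(1,\ell\rho_j)$. For a column that passed the screen, compute

$$\rho_j'=\frac{(\ell\rho_j-1)_+}{\ell-1},\qquad s_j=N^{-1/2}\sum_{i\in\mathcal I}g(r_i)r_iX_{ij},\qquad \bar\delta_j=\exp\Big(\ell^{2/3}-\frac{s_j^2}{2V}\Big).$$

If $\rho_j'>0$ and $\bar\delta_j\le(1-\rho_j)/2$, activate it with probability $\rho_j'/(1-\delta_j)$ by Lemma 1. Otherwise activate it with probability $\rho_j'$.

(iv) (Drawing) For each activated $j$, draw the $M$ values of $\beta_j$ from $Q_j^{\otimes M}$ conditioned on not all being zero. For the other $j\notin T$, set all $M$ values to zero. Complete each draw with $\beta_T\sim N\{\Sigma X_T^T(y-X_{T^c}\beta_{T^c}),\Sigma\}$.

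The algorithm is halted, with arbitrary output, if it exceeds its budget of entries or operations. Theorem 1, proved in the Appendix, shows that it is valid and optimal.

**Theorem 1.** *Assume that conditions (A.1)–(A.3), given in the Appendix, hold with $0<\mu<1$. Then, as $p\to\infty$:*

*(i) If $c>c_*$, then Algorithm 1 with $a$ close enough to $a_*$ reads at most $cNp$ entries and returns $M$ draws of $\beta$ with $\mathrm{err}\to0$. It can be implemented in $O(Np+MNk)$ arithmetic operations.*

*(ii) If $c<c_*$, then every sampler that reads at most $cNp$ entries has $\mathrm{err}\to1$.*

*(iii) For any fixed $\alpha>0$, every sampler that leaves at least $\alpha N$ entries of each column unread has $\mathrm{err}\to1$. In particular, this holds for every mini-batch algorithm that visits at most $(1-\alpha)N$ distinct observations.*

The conditions concern only the orders of $N$, $k$, $\tau$ and $M$. For fixed $\tau$ and $M$, they ask that $k$, $p/k$ and $N/k$ grow polynomially in $p$, with arbitrarily small exponents allowed. In that case $\mu<1/2$, and Section 4 shows that $c_*<1/8$. Part (i) then also lowers the sample size at which efficient sampling is known from about $k^{3/2}$ to any power of $k$ above one. The guarantee of Kumar et al. (2026), however, covers every signal-to-noise ratio and any prescribed accuracy. Parts (ii) and (iii) place no limit on computing time or memory.

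The form of $c_*$ can be understood as follows. A variable enters some draw when $\hat z_j^2/2$ exceeds about $(1-\mu)\ell$. Suppose that the rows read in its column carry a share $t$ of the residual sum of squares and show no signal. The unread rows then lift it over this level with probability about $p^{-(1-\mu)/(1-t)}$, which is negligible against $1/p$ when $t>\mu$. The rows with the largest residuals supply this share most cheaply, which gives the case $\lambda=0$. For fixed $M$, a column may be discarded about as often as all $M$ draws would omit it. The randomized screen and Lemma 1 exploit this slack.

### 3.2. Tall Data

When $\mu<0$, all $M$ draws agree on one model with probability tending to one, and the saving becomes polynomial.

**Theorem 2.** *Assume that conditions (A.1) and (A.2) hold with $\mu<0$.*

*(i) For every $\alpha>0$, there are a constant $C$ and a sampler of models that reads at most $Cpk^2/(\tau^2\log p)$ entries and has $\limsup\mathrm{err}\le\alpha$. At most $2Nk$ further entries suffice to draw the coefficients as well.*

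*(ii) Every sampler that reads $o\{pk^2/(\tau^2\log p)\}$ entries has $\mathrm{err}\to1$.*

The sampler in part (i) applies a sequential test, in the manner of Malloy & Nowak (2014), to the rows with extreme residuals.

## 4. An Illustrative Example

Let $\bar\Phi$ denote the standard normal survival function. For $\lambda>0$, direct integration gives

$$t(a)=\frac2\lambda\big[\bar\Phi\{(1-\lambda)a\}-(1-\lambda)\bar\Phi(a)\big],\qquad c_*=\frac2{\lambda a_*}\int_{(1-\lambda)a_*}^{a_*}\bar\Phi(x)\,dx.$$

For $\lambda=0$, we have $t(a)=\mathrm{pr}(\chi_3^2>a^2)$ and $c_*=\mathrm{pr}(\chi^2_1>a_*^2)$. Table 1 evaluates these formulas.

*Table 1. The fraction $c_*$ of the design matrix that must be read.*

| $\mu$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| $M=1$ | 0.012 | 0.031 | 0.053 | 0.080 | 0.110 |
| $M\to\infty$ | 0.012 | 0.031 | 0.056 | 0.086 | 0.124 |

The value $\phi(z)$ in (2) maximizes $z^2u/(1-\lambda+\lambda u)-(1-\lambda)a^2u$ over $u\in[0,1]$. Hence $c_*$ is the minimum of $E\,u(Z)$ over functions $u$ with values in $[0,1]$ such that

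$$E\Big\{\frac{Z^2u(Z)}{1-\lambda+\lambda u(Z)}\Big\}\ge\mu.$$

For an indicator function the constraint does not involve $\lambda$. The last entry of Table 1 therefore shows that $c_*<1/8$ whenever $\mu\le1/2$.

For example, let $\tau$ be fixed, $k=p^{0.8}$ and $N=p$. One draw requires 5.3% of the design matrix, and $p^{0.2}$ independent draws require 12.4%. A mini-batch algorithm requires asymptotically all of it, even for one draw. If instead $N=p^2$, a model can be drawn from of order $p^{2.6}/\log p$ of the $p^3$ entries.

## 5. Discussion

This paper has identified the amount of data needed for Bayesian variable selection under model (1). To the best of our knowledge, it gives the first sampler for this posterior that is accurate in total variation while leaving most of the design unread, and the first sharp lower bound. The results show that the unit of subsampling matters: under model uncertainty, choosing entries saves most of the data, while choosing observations saves a vanishing fraction. The gain is most relevant when covariates are measured or fetched separately, as in genotyping.

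The theory assumes independent Gaussian covariates and a correctly specified prior with known hyperparameters, and it does not cover the boundary $\mu=0$. It is asymptotic, and some remainder terms decay only logarithmically, so Table 1 should not be read as finite-sample performance. The thresholds for correlated designs and for generalized linear models, both of which appear in the experiments of Song et al. (2020), remain open.

## Appendix

### A.1. Proof of Lemma 1

Huber (2016) proved the following. If $C>1$ and $\eta\in(0,1)$ are known and $C\delta\le1-\eta$, then a Bernoulli$(C\delta)$ variable can be generated with at most $9.5C/\eta$ tosses on average.

Take $C=1/(1-\rho)$ and $\eta=1/2$, and proceed in rounds. In each round, return 1 with probability $\rho$. Otherwise generate a Bernoulli$(C\delta)$ variable, return 0 if it is 0, and start a new round if it is 1. A round returns 1 with probability $\rho$ and restarts with probability $\delta$, so the output has mean $\rho/(1-\delta)$. A round uses at most 19 tosses on average, and the expected number of rounds is at most 2. ∎

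### A.2. Conditions and Auxiliary Lemmas

The following conditions are assumed for some constant $c_0>0$.

- **(A.1)** $p^{c_0}\le k\le p^{1-c_0}$, $\ kp^{c_0}\le N\le p^{1/c_0}$ and $p^{c_0}/N\le\tau^2\le1/c_0$.
- **(A.2)** $M$ is fixed or tends to infinity, and the limit $\mu$ exists.
- **(A.3)** $M(m^2+1)\le Np^{-c_0}$.

For fixed $\tau$ and $M$, (A.3) follows from (A.1) when $p$ is large.

An event holds with *overwhelming probability* if it fails with probability $O(p^{-C})$ for every $C$. We write $O(\Delta_p)$ for a quantity bounded by some negative power of $p$, so this notation absorbs powers of $\ell$. Remainder terms are uniform in $j$. We repeatedly use the elementary bound

$$E\{\exp(U^2/2);\,|U|\le\ell\}\le2\ell,\qquad U\sim N(0,\sigma^2),\quad 1/2\le\sigma^2\le1+\ell^{-2}.\tag{4}$$

Let $\Lambda=3\ell^3$, $\bar m=\lceil(m+1)\ell^4\rceil$ and $\kappa=(N\bar m\ell)^{1/2}$. Let $S$ be the support of the true $\beta$, and put

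$$T_0=\{j:\sqrt N|\beta_j|>\Lambda\},\qquad W=S\setminus T_0,\qquad e=y-X_{T_0}\beta_{T_0},\qquad \bar e=e/\|e\|.$$

Besides $\hat z_j$, we use three versions of the score of column $j$:

$$z_j=X_j^T\varepsilon/\sqrt N+\sqrt N\beta_j,\qquad \tilde z_j=N^{-1/2}\sum_{i\in\mathcal I}r_iX_{ij},\qquad \check z_j=X_j^T\bar e.$$

**Lemma 2.** *Under (A.1) and (A.3), the following hold with overwhelming probability. Part (a) needs only (A.1).*

*(a) The pilot uses $O(n)$ rows, $|S|\le2k$, $|W|\le\bar m$, $\|\hat\beta-\beta\|_\infty\le\Lambda/\sqrt N$ and $T_0\subset T\subset S$.*

*(b) Every principal submatrix of $\Xi=X_{T^c}^TR_TX_{T^c}-N'I$ of order at most $3\bar m$ has norm $O(\kappa)$.*

*(c) For all $j\notin T$, we have $|z_j-\sqrt N\beta_j|\le\ell$, $\ \hat z_j=z_j+O(\Delta_p)$, $\ \check z_j=z_j+O(\Delta_p)$ and $\tilde z_j=z_j+O(1/\ell)$.*

*Proof.* (a) The size of $W$ is binomial with mean at most $m\Lambda$. Standard tail bounds give $|S|\le2k$, $|W|\le\bar m$, $\|\beta\|^2\le4\tau^2k$ and $\|X_S^TX_S/N-I\|=O(\Delta_p)$.

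Suppose that $1+\|\hat\beta-\beta\|^2\le v$ at the start of a round. Before thresholding, each component of the new error is an average of $n$ independent centred variables with sub-exponential norm $O(\sqrt v)$. By Bernstein's inequality, all components are at most $h$ in absolute value. After thresholding, the support therefore lies in $S$ and $\|\hat\beta-\beta\|_\infty\le2h$. Thus $1+\|\hat\beta-\beta\|^2\le1+8kh^2$, which continues the induction.

The recursion for $v$ is $v\mapsto1+(8k\ell^2/n)v$. Whenever $k/n=O(\Delta_p)$, it reaches $v\le2$ in a bounded number of rounds, and the last round gives

$$\|\hat\beta-\beta\|_\infty\le3\ell/\sqrt n.\tag{5}$$

With $n=\lceil N/\ell^4\rceil$, this proves (a).

(b) Condition on $\beta$ and $X_{T_0}$. Put $R_0=R_{T_0}$ and $G=X_{T_0^c}^TR_0X_{T_0^c}$. Then $0\preceq R_0\preceq I$ and

$$\mathrm{tr}\,R_0=N-|T_0|+O\{k/(N\tau^2)\}=N-|T_0|+O(\kappa).$$

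For a fixed unit vector $u$, Lemma 1 of Laurent & Massart (2000) gives $|u^TGu-\mathrm{tr}\,R_0|\le2\sqrt{Nx}+2x$ with probability at least $1-2\exp(-x)$. Take $x=5\bar m\ell$, and apply a union bound over $1/4$-nets of the $4\bar m$-sparse unit vectors, which have at most $(9p)^{4\bar m}$ points in total. It follows that every principal submatrix of $G-(N-|T_0|)I$ of order at most $4\bar m$ has norm $O(\kappa)$.

Let $U=T\setminus T_0\subset W$. Woodbury's identity gives

$$R_T=R_0-R_0X_U(\tau^{-2}I+G_{UU})^{-1}X_U^TR_0.\tag{6}$$

The inverse in (6) has norm $O(1/N)$. The second term thus contributes $O(\kappa^2/N)=O(\kappa)$ to each submatrix in (b). Since $|U|\le\bar m\le\kappa$, (b) follows.

(c) For $j\notin T_0$, write $X_j^TR_0y=G_{jj}\beta_j+X_j^T\varepsilon+X_j^Tu_j$, where

$$u_j=R_0X_{T_0}\beta_{T_0}+R_0X_{W\setminus j}\beta_{W\setminus j}-(I-R_0)\varepsilon.$$

The first term has norm at most $\|\beta\|/(2\tau)$, and the second has norm at most $2\Lambda\sqrt{\bar m}$. In the third, $I-R_0$ is a contraction of rank at most $2k$ that is independent of $\varepsilon$. Hence $\|u_j\|=O(\sqrt k)$. Given $\beta$, the column $X_j$ is independent of $(u_j,\varepsilon)$, so $|X_j^Tu_j|=O(\ell\sqrt k)$ and $|X_j^T\varepsilon|\le\ell\sqrt N$. As $G_{jj}=N+O(k+\kappa)$, we obtain $X_j^TR_0y/\sqrt N=z_j+O(\Delta_p)$ for all $j\notin T_0$. For $j\notin T$, the second term of (6) changes this by $O(\kappa\Lambda\sqrt{\bar m}/N)$, which is $O(\Delta_p)$ by (A.3).

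The same decomposition handles $\check z_j$, with $u_j=X_{W\setminus j}\beta_{W\setminus j}$ and $\|e\|^2=N\{1+O(\Delta_p)\}$.

For $\tilde z_j$, condition also on the pilot rows. On the rows $\mathcal I$, take $u_j=\sum_{l\ne j}X_l(\beta_l-\hat\beta_l)$, whose norm is $O(\Lambda\sqrt k)$. Omitting the pilot rows changes the two terms of $z_j$ by $O(\ell\sqrt{n/N})$ and $O(\Lambda n/N)$. Both are $O(1/\ell)$. ∎

Let $w_j=\pi_j/(1-\pi_j)$. Gaussian integration and Lemma 2 give, for $j\notin T$,

$$w_j=\frac{k}{p-k}(1+\tau^2N')^{-1/2}\exp\Big\{\frac{N\hat z_j^2}{2(N'+\tau^{-2})}\Big\}=\{1+o(1)\}\frac mp\exp(z_j^2/2).\tag{7}$$

Let $Q$ be the law under which the $\beta_j\sim Q_j$, $j\notin T$, are independent and $\beta_T$ is drawn as in step (iv).

**Lemma 3.** *Under (A.1) and (A.3), $\sum_{j\notin S}\pi_j=O_p(m\ell)$ and $E\,d_{\rm TV}(\Pi^{\otimes M},Q^{\otimes M})\to0$.*

*Proof.* The first claim follows from (4) and (7), after conditioning on $\beta$ and $\varepsilon$. Together with $|W|\le\bar m$, it shows that $\sum_{j\notin T}\pi_j\le2\bar m$ with probability tending to one. We work on this event and that of Lemma 2.

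Let $\Omega=\{b:\|b\|_0\le\bar m,\ \|b\|_\infty\le\Lambda/\sqrt N\}$. Since $T$ is a function of $D$, the expected posterior probability of $\{\gamma_T=1,\ \beta_{T^c}\in\Omega\}$ equals its probability under (1), which is overwhelming. As $M\le N$, we may replace $\Pi$ by $\Pi(\cdot\mid\gamma_T=1)$. This law has the same conditional distribution of $\beta_T$ as $Q$. Its marginal for $b=\beta_{T^c}$ is

$$\nu(db)\propto\exp(-b^T\Xi b/2)\prod_{j\notin T}Q_j(db_j),$$

and we may assume that $\nu(\Omega^c)\le p^{-C}$ for any fixed $C$.

Let $\varphi$ be the square root of the density of $\nu$ with respect to $\prod_jQ_j$, so that $E_Q\varphi$ is their Hellinger affinity. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives

$$1-(E_Q\varphi)^2=\mathrm{var}_Q(\varphi)\le\sum_jE_Q\,\mathrm{var}_Q(\varphi\mid b_{-j})\le\sum_jE_\nu\,d_H^2\{\nu(\cdot\mid b_{-j}),Q_j\},\tag{8}$$

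where $d_H$ is the $L^2$ distance between root densities. The last step holds because $\mathrm{var}_Q(\varphi\mid b_{-j})$ equals $E_Q(\varphi^2\mid b_{-j})$ times one minus the squared affinity of $\nu(\cdot\mid b_{-j})$ and $Q_j$.

In terms of $u=\sqrt Nb_j$, the law $\nu(\cdot\mid b_{-j})$ is $Q_j$ tilted by $\exp(h_ju-h_j'u^2/2)$, where $h_j=-N^{-1/2}\sum_{l\ne j}\Xi_{jl}b_l$ and $h'_j=\Xi_{jj}/N$. For $b\in\Omega$, Lemma 2(b) gives

$$\max_{|J|\le2\bar m}\sum_{j\in J}(h_j^2+h_j'^2)=O(\kappa^2\Lambda^2\bar m/N^2)=O(\ell\Lambda^2\bar m^2/N)=O(\Delta_p).\tag{9}$$

Join the two laws by multiplying the exponent of the tilt by $s\in[0,1]$. Along this path, the nonzero component has weight at most $2\pi_j$ and is normal in $u$ with mean $O(\Lambda)$ and variance $O(1)$. The squared $L^2$ speed of the root density is one quarter of the variance of $h_ju-h'_ju^2/2$. Hence

$$d_H^2\{\nu(\cdot\mid b_{-j}),Q_j\}=O\{\Lambda^4\pi_j(h_j^2+h_j'^2)\}.$$

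Since $0\le\pi_j\le1$ and $\sum_j\pi_j\le2\bar m$, the sum $\sum_j\pi_j(h_j^2+h_j'^2)$ is at most the maximum in (9). Therefore (8) is $O(\ell\Lambda^6\bar m^2/N+p^{1-C})$, which is $o(1/M)$ by (A.3). Finally, the squared total variation distance between the $M$-fold products is at most $1-(E_Q\varphi)^{2M}\le M\{1-(E_Q\varphi)^2\}$. ∎

### A.3. Proof of Theorem 1

Throughout, estimates hold on events whose probability tends to one. Let $\omega^2=E[Z^2\{g(Z)-t(a)\}^2]>0$. From (2),

$$1-g=(1-\lambda)(1-\phi)\psi,\qquad 1-\lambda g=(1-\lambda)\psi.\tag{10}$$

**Part (i).** Choose $a<a_*$ with $E\phi(Z)<c$. Let $\mathcal H$ be generated by $\beta$, the pilot rows and $(r_i)_{i\in\mathcal I}$, and put $\sigma^2=1+\|\hat\beta-\beta\|^2=1+O(\Delta_p)$. Given $\beta$ and the pilot rows, the $r_i$ are independent $N(0,\sigma^2)$. Given $\mathcal H$, for each $j\notin T$, the entries

$$X_{ij}\sim N(\beta_jr_i/\sigma^2,\ 1-\beta_j^2/\sigma^2),\qquad i\in\mathcal I,\tag{11}$$

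are independent. With sums over $\mathcal I$, put

$$\hat t=\frac{\sum_ig(r_i)r_i^2}{\sum_ir_i^2},\qquad \hat\omega^2=\frac1N\sum_i\{g(r_i)-\hat t\}^2r_i^2,\qquad d_j=s_j-\hat t\tilde z_j.$$

Then $\hat t\to t$ and $\hat\omega\to\omega$ in probability. By (11), given $\mathcal H$, the variable $d_j/\hat\omega$ is $N(0,1-\beta_j^2/\sigma^2)$ and is independent of $\tilde z_j$. In particular, $|d_j|\le\ell\hat\omega$ and $s_j=O(\Lambda)$ for all $j\notin T$.

*Step 1: $\delta_j\le\bar\delta_j$.* Given $D$, the statistic $\zeta_j$ has mean $s_j$ and independent summands of size $O(\ell^2/\sqrt N)$. Its variance is

$$N^{-1}\sum_i\phi(r_i)\{1-\phi(r_i)\}\psi(r_i)^2r_i^2X_{ij}^2.$$

By (11) and Bernstein's inequality, this converges to $V-(t-\mu)$ uniformly in $j$. A second application of Bernstein's inequality gives, for a constant $0<V'<V$,

$$\delta_j\le\exp\{-(|s_j|-\ell^{1/4})_+^2/(2V')\}\le\exp\{O(\ell^{1/2})-s_j^2/(2V)\}\le\bar\delta_j.$$

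Since $\rho_j'\le\rho_j$, every use of Lemma 1 is valid.

Call $j$ *bad* if $\rho_j>1/\ell$ and $\bar\delta_j>(1-\rho_j)/2$. Given $D$, the columns are activated independently. A column that is not bad is activated with probability $\min(1/\ell,\rho_j)+(1-1/\ell)\rho_j'=\rho_j$. For a bad column, the probability differs from $\rho_j$ by at most $\delta_j$. The conditional law of the output is therefore within $\sum_{j\text{ bad}}\bar\delta_j$ of $Q^{\otimes M}$ in total variation.

*Step 2: bad columns are negligible.* Put

$$F_j=\frac{\tilde z_j^2}{2\ell},\qquad A_j=\frac{d_j^2}{2\ell\hat\omega^2},\qquad B_j=\frac{s_j^2}{2\ell V}.$$

By (10), $(1-\lambda)\phi(1-\phi)\psi^2=g(1-g)$, so $\omega^2+(1-\lambda)V\le t(1-t)+t-\mu$. Applying the Cauchy–Schwarz inequality to $\hat t\tilde z_j=s_j-d_j$ gives

$$A_j+\frac{B_j}{1-\lambda}\ge\Big\{\frac{t^2}{t(1-t)+t-\mu}-o(1)\Big\}F_j=\Big\{\frac{\mu+4\eta}{1-\mu}-o(1)\Big\}F_j.\tag{12}$$

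The equality defines $\eta$, which is positive because $t^2(1-\mu)-\mu\{t(1-t)+t-\mu\}=(t-\mu)^2$.

Let $j$ be bad. Then $Mw_j\ge\rho_j>1/\ell$, so (7) and Lemma 2(c) give $F_j\ge1-\mu-o(1)$. We claim that

$$\frac{\lambda B_j}{1-\lambda}\le\frac{\mu F_j}{1-\mu}-\mu+o(F_j).\tag{13}$$

This is immediate if $\lambda=0$. If $M$ is fixed, the inequality $\bar\delta_j>(1+w_j)^{-M}/2$ and (7) give $B_j\le M(F_j-1+\mu)+o(F_j)$. Then (13) follows from $\lambda/(1-\lambda)=\mu/\{M(1-\mu)\}$.

Subtracting (13) from (12) yields $A_j+B_j\ge\mu+3\eta$. Consequently

$$\sum_{j\text{ bad}}\bar\delta_j\le p^{-\mu-3\eta+o(1)}\sum_{j\notin T}\exp\Big(\frac{d_j^2}{2\hat\omega^2}\Big)1(|d_j|\le\ell\hat\omega,\ F_j\ge1-\mu-\eta).$$

Given $\mathcal H$, the score $\tilde z_j$ is centred normal with variance $1+o(1)$ for $j\notin S$. The remaining indices lie in $W$, and $|W|\le\bar m\le p^{\mu+o(1)}$. By independence and (4), the last sum has conditional expectation at most $p^{\mu+\eta+o(1)}$. Thus $\sum_{j\text{ bad}}\bar\delta_j\to0$ in probability, and Lemma 3 gives $\mathrm{err}\to0$.

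*Step 3: cost.* Step (i) reads $O(np+Nk)=o(Np)$ entries. Step (ii) reads at most $\{E\phi(Z)+o_p(1)\}Np$ entries. For $j\notin S$, we have $E(\zeta_j^2\mid\mathcal H)=O(1)$, so such a column passes with probability $O(\ell^{-1/2})$. Hence step (iii) reads $o_p(p)$ columns and, by Lemma 1, takes $o_p(Np)$ operations. The budget is exceeded with probability tending to zero.

It remains to avoid forming $\Sigma$. Since $\|\Sigma^{-1}/N-I\|=O(\Delta_p)$, a bounded number of terms of the Neumann series gives a matrix $\tilde\Sigma$ with relative error $p^{-C}$, for any prescribed $C$. It can be applied to a vector in $O(Nk)$ operations. Use it to compute $R_Ty$, and draw

$$\beta_T=\tilde\Sigma\{X_T^T(y-X_{T^c}\beta_{T^c}+\varepsilon')+\varepsilon''/\tau\},$$

where $\varepsilon'$ and $\varepsilon''$ are independent standard normal vectors. This is exactly the normal law of step (iv) when $\tilde\Sigma=\Sigma$. All dimensions and norms involved are polynomially bounded. For large $C$, the substitution therefore preserves Lemma 2(c) and changes $Q$ by $o(1/M)$ in total variation. The total number of operations is $O(Np+MNk)$.

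**Part (ii).** Take $a=a_*$, so that $E\{Z^2g(Z)\}=\mu$. Given $D$, both the output of a sampler and $M$ exact posterior draws are independent of the true $\beta$. It therefore suffices to find a test, which may depend on $(\beta,D)$, that exact draws pass and the sampler fails, each with probability tending to one.

*Step 1: a law with independent columns.* Let $\mathbb P$ denote the law (1). Define $\mathbb P'$ by drawing $\beta$ and $X_{T_0}$ as before, drawing $e\sim N(0,I_N)$, and then drawing $X_j\sim N(\beta_je,I_N)$ independently for $j\notin T_0$. Set $y=X_{T_0}\beta_{T_0}+e$.

Put $b=\beta_{T_0^c}$. Given $\beta$, the rows of $(X_{T_0^c},e)$ are centred normal under $\mathbb P$ and $\mathbb P'$, with respective covariances

$$\begin{pmatrix}I&b\\b^T&1+\|b\|^2\end{pmatrix},\qquad\begin{pmatrix}I+bb^T&b\\b^T&1\end{pmatrix}.$$

Both determinants equal one, and the Kullback–Leibler divergence is $\|b\|^4/2$ per row. When $|W|\le\bar m$, the total is at most $\bar m^2\Lambda^4/(2N)\to0$. Thus $d_{\rm TV}(\mathbb P,\mathbb P')\to0$, and we may use either law.

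*Step 2: the test.* Let $f=1-\lambda g/\mu$, which lies in $[0,1]$ because $\lambda\le\mu$. Put

$$\Gamma_j=\sum_if(e_i)\bar e_iX_{ij},\qquad\Theta=(1-\mu)(1-\lambda)+\frac{\lambda\omega^2}{\mu},\qquad\Gamma_*=\{2\ell\Theta(1+2\eta)\}^{1/2},$$

where the constant $\eta>0$ is fixed in Step 4. The test is passed if the union of the $M$ models has at most $p/\ell$ elements and contains every $j\notin T_0$ with $\Gamma_j\ge\Gamma_*$.

*Step 3: exact draws pass.* By Lemma 3, we may draw from $Q$. The union has conditional expected size at most $2k+O_p(Mm\ell)=o_p(p/\ell)$. It remains to show that

$$\sum_{j\notin T}(1+w_j)^{-M}1(\Gamma_j\ge\Gamma_*)\to0\quad\text{in probability.}\tag{14}$$

If $M\to\infty$, then $\Gamma_j=\check z_j$ and $\Theta=1-\mu$. By (7), $\Gamma_j\ge\Gamma_*$ implies $Mw_j\ge p^{\eta(1-\mu)}$. For every $M_0\le M$, we have $(1+w_j)^{-M}\le(1+Mw_j/M_0)^{-M_0}$. This is $o(1/p)$ for a large fixed $M_0$, which proves (14).

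If $M$ is fixed, redefine

$$\hat t=\sum_ig(e_i)\bar e_i^2,\qquad \hat\omega^2=\sum_i\{g(e_i)-\hat t\}^2\bar e_i^2,\qquad d_j=\sum_i\{g(e_i)-\hat t\}\bar e_iX_{ij},$$

and put $F_j=\check z_j^2/(2\ell)$, $A_j=d_j^2/(2\ell\hat\omega^2)$ and $K=\mu/\lambda=\mu+M(1-\mu)$. Then

$$\Gamma_j=(1-\lambda\hat t/\mu)\check z_j-(\lambda/\mu)d_j,\qquad \frac{(1-\lambda)^2}{M}+\frac{\lambda^2\omega^2}{\mu^2}=\frac\Theta K.$$

Since $\hat t\to\mu$, $\hat\omega\to\omega$ and $K\ge1$, the Cauchy–Schwarz inequality shows that $\Gamma_j\ge\Gamma_*$ implies $MF_j+A_j\ge K+\eta$. By (7), $w_j=p^{\mu-1+F_j+o(1)}$. The $j$th term of (14), when nonzero, is therefore at most

$$w_j^{-(M-1)}\le p^{-1-\eta+F_j+A_j+o(1)}\quad(j\notin S),\qquad w_j^{-M}\le p^{-\mu-\eta+A_j+o(1)}\quad(j\in W\setminus T).$$

Under $\mathbb P'$, given $\beta$ and $e$, each $d_j/\hat\omega$ is standard normal. For $j\notin S$, the score $\check z_j$ is an independent standard normal. All these variables are at most $\ell$ in absolute value with overwhelming probability. By (4),

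$$\sum_{j\notin S}p^{F_j+A_j}=O_p(p\ell^2),\qquad \sum_{j\in W}p^{A_j}=O_p(\bar m\ell).$$

Since $\bar m\le p^{\mu+o(1)}$, this proves (14).

*Step 4: the sampler fails.* Work under $\mathbb P'$. Condition on $T_0$, $\beta_{T_0}$, $X_{T_0}$, $e$ and the internal randomness of the sampler. The pairs $(\beta_j,X_j)$, $j\notin T_0$, are then independent. The event that a given set of positions is the set read depends only on the entries in those positions. Hence, given also everything read, the pairs remain independent, with the same conditional laws as if the positions had been fixed in advance.

Let $\mathcal R_j$ be the set of rows read in column $j$, and put

$$t_j=\sum_{i\in\mathcal R_j}\bar e_i^2,\qquad Y_j=\sum_{i\in\mathcal R_j}\bar e_iX_{ij},\qquad Y_j'=\sum_{i\in\mathcal R_j}f(e_i)\bar e_iX_{ij}.$$

The conditional law of $u=\|e\|\beta_j$ has density $\exp(uY_j-u^2t_j/2)/L_j$ with respect to its prior given $j\notin T_0$, where $L_j$ is the normalizing constant. When $\beta_j=0$, the martingale property gives $EL_j=1$, $EY_j^2\le1$ and $EY_j'^2\le1$. So all but $o_p(p)$ columns satisfy

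$$L_j\le\ell,\qquad|Y_j|\le\ell^{1/4},\qquad|Y_j'|\le\ell^{1/4}.\tag{15}$$

Fix $c'\in(c,c_*)$. At least $(1-c/c')p$ columns have $|\mathcal R_j|\le c'N$. If the union of the returned models has more than $p/\ell$ elements, the test fails. Otherwise, a positive fraction of all columns lie outside both that union and $T_0$, satisfy (15), and have $|\mathcal R_j|\le c'N$. We show that each such column has $\Gamma_j\ge\Gamma_*$ with conditional probability at least $p^{-1+\eta'}$, for a constant $\eta'>0$. By conditional independence, the test then fails with probability tending to one.

Fix such a column, and put

$$v_1=\sum_{i\notin\mathcal R_j}f(e_i)\bar e_i^2,\qquad v_2=\sum_{i\notin\mathcal R_j}f(e_i)^2\bar e_i^2.$$

Given $u$, the unread part $\Gamma_j-Y_j'$ is $N(uv_1,v_2)$. By (2), $\phi(z)=1$ where $\psi(z)|z|>a$, and $\phi(z)=0$ where $\psi(z)|z|<a$. Thus, for every $i$,

$$\{\phi(e_i)-1(i\in\mathcal R_j)\}\{\psi(e_i)^2e_i^2-a^2\}\ge0.$$

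Summing over $i$ and using the law of large numbers gives

$$\sum_{i\notin\mathcal R_j}\psi(e_i)^2\bar e_i^2\ge E[Z^2\{1-\phi(Z)\}\psi(Z)^2]+a^2(c_*-c')-o(1).\tag{16}$$

By (10), $(1-\lambda)^2$ times the expectation in (16) equals

$$E[Z^2\{1-g(Z)\}\{1-\lambda g(Z)\}]=1-\mu-\lambda\mu+\lambda(\omega^2+\mu^2)=\mu\Theta+(1-\mu)^2.$$

Also $(1-\lambda)\psi/\mu=f+\vartheta$, where $\vartheta=(1-\mu)/\mu$. Multiply (16) by $(1-\lambda)^2/\mu^2$ and subtract $\vartheta^2$. For a sufficiently small $\eta>0$, depending only on $\mu$, $\lambda$ and $c'$, this gives

$$v_2+2\vartheta v_1-\vartheta^2t_j\ge(1+3\eta/\mu)\,\Theta/\mu.\tag{17}$$

Since $v_1^2\le v_2\le v_1$, both $v_1$ and $v_2$ are bounded away from zero.

If $M\to\infty$, then $v_1=v_2=1-t_j$ and $\Theta=1-\mu$, so (17) becomes $v_2\ge(1+3\eta)\Theta$. By (15), $u=0$ has conditional probability at least $1/(2\ell)$. The required probability is therefore at least

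$$(2\ell)^{-1}\bar\Phi\{(\Gamma_*+\ell^{1/4})/\sqrt{v_2}\}\ge p^{-(1+2\eta)/(1+3\eta)+o(1)}.$$

If $M$ is fixed, put $u_0=\Gamma_*v_1/(t_jv_2+v_1^2)=O(\sqrt\ell)$. The interval $[u_0,u_0+1]$ has prior probability of order $m/p=p^{\mu-1+o(1)}$. Restricting $u$ to this interval and using (15), the required probability is at least

$$p^{\mu-1+o(1)}\exp\Big\{-\frac{u_0^2t_j}2-\frac{(\Gamma_*-u_0v_1)^2}{2v_2}\Big\}=p^{\mu-1+o(1)}\exp\Big\{-\frac{\Gamma_*^2t_j}{2(t_jv_2+v_1^2)}\Big\}.$$

Since $v_1^2\ge2\vartheta v_1t_j-\vartheta^2t_j^2$, (17) gives $t_j/(t_jv_2+v_1^2)\le\mu/\{(1+3\eta)\Theta\}$. The probability is thus at least $p^{-1+\mu\eta/(1+3\eta)+o(1)}$. Both cases give the claimed bound.

**Part (iii).** Work under $\mathbb P$, and condition on $\beta$, $\varepsilon$ and $X_S$. The variables $Z_j=X_j^T\varepsilon/\|\varepsilon\|$, $j\notin S$, are independent standard normals. There is a constant $b\in(0,1/8)$ such that, with probability tending to one, every set of at least $\alpha N$ rows carries a share at least $4b$ of $\|\varepsilon\|^2$. Put

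$$\eta=\min\{\mu,b^2(1-\mu)\}/4,\qquad z_*=\{2\ell(1-\mu+\eta)\}^{1/2}.$$

Let $\mathcal A$ be the set of $j\notin S$ that appear in some draw. The test is passed if $|\mathcal A|\le p^{\mu+\eta}$ and at least $p^{\mu-2\eta}$ members of $\mathcal A$ have $Z_j\ge z_*$.

Exact draws pass. Lemma 3 gives $|\mathcal A|=O_p(Mm\ell)$. There are $p^{\mu-\eta+o(1)}$ indices $j\notin S$ with $Z_j\ge z_*$. By (7), each is omitted from $M$ draws of $Q$ with probability at most $(1+Mw_j)^{-1}\le p^{-\eta/2}$.

For the sampler, split $Z_j$ into its read and unread parts. If $Z_j\ge z_*$, then the read part is at least $(1-b)z_*$ or the unread part is at least $bz_*$.

The read part is a martingale with conditionally normal increments and total conditional variance at most $1-4b$. Since $(1-b)^2/(1-4b)\ge1+2b$, the exponential martingale bound shows that the expected number of columns of the first kind is at most $p^{1-(1+2b)(1-\mu)}\le p^{\mu-4\eta}$.

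Given everything read and the sampler's internal randomness, $\mathcal A$ is fixed and each unread part is centred normal with variance at most one. If $|\mathcal A|\le p^{\mu+\eta}$, the expected number of its members of the second kind is at most $p^{\mu+\eta-b^2(1-\mu)}\le p^{\mu-3\eta}$. By Markov's inequality, the sampler fails the test with probability tending to one. ∎

### A.4. Proof of Theorem 2

By Lemma 2(a), $\mathrm{pr}(T\ne S)\le m\Lambda+O(p^{-C})$ for every $C$. Since $T$ is a function of $D$, a posterior draw of the model differs from $T$ with the same probability. As $Mm\Lambda\to0$, all $M$ exact draws equal $S$ with probability tending to one. Up to $o(1)$, the error of a sampler of models is therefore the probability that some returned model differs from $S$. Put $n_*=k^2/\tau^2=Nm^2$.

**Part (i).** Fix $0<\eta<\min(c_0,|\mu|)$. Run the pilot with $n=\lceil k^{3/2}\rceil$. By the proof of (5), its output satisfies $T\subset S$ and $\|\hat\beta-\beta\|\le1$. Compute the residuals $r_i$ on $\lceil n_*p^\eta\rceil=o(N)$ further rows. These two steps read $O(pk^{3/2}+kn_*p^\eta)=o(pn_*/\ell)$ entries.

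Keep the rows with $r_i^2\ge\eta\ell$. With probability tending to one, there are at least $n_*p^{\eta/3}$ of them. By (11), for $j\notin T$, the variables $\mathrm{sign}(r_i)X_{ij}$ on these rows are conditionally independent normals with variance at most one. Their means vanish if $\beta_j=0$. Otherwise, the means have the sign of $\beta_j$ and absolute value at least $a_j=|\beta_j|\sqrt{\eta\ell}/2$.

Let $H$ be a constant. Read each column $j\notin T$ on the kept rows, in at most $\lceil\ell^2\rceil$ blocks of size $n_1=\lceil Hn_*/\ell\rceil$. Drop the column as soon as the running mean of $\mathrm{sign}(r_i)X_{ij}$ at the end of a block is less than $2/\sqrt{n_1}$ in absolute value. Return $M$ copies of the union of $T$ and the surviving columns.

A column with $\beta_j=0$ survives $l$ blocks with probability at most $2\exp(-2l)$. It therefore costs at most $2n_1$ entries on average, and with probability tending to one no such column survives to the end. The columns in $S$ cost $O(kn_1\ell^2)=o(pn_1)$ entries in total.

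A column in $S\setminus T$ with $n_1a_j^2\ge16$ is dropped with probability at most $\sum_{l\ge1}\exp(-ln_1a_j^2/8)$. Hence every column in $S\setminus T$ is dropped with probability at most $8\exp(-n_1a_j^2/8)$. Averaging over the prior, the expected number dropped is at most

$$8k(1+H\eta k^2/16)^{-1/2}\le32(H\eta)^{-1/2}.$$

Choose $H$ large, and then choose the budget by Markov's inequality. Given the model, the posterior of the coefficients is normal and depends only on $y$ and the at most $2k$ selected columns.

**Part (ii).** Let $J$ index the nonzero coefficient of smallest absolute value, and put $b=\beta_J$ and $S'=S\setminus\{J\}$. For a constant $H$, the probability that $|b|\le H\tau/k$ tends to $1-\exp(-H\sqrt{2/\pi})$.

Condition on $b$, $S'$, $\beta_{S'}$, $X_{S'}$ and $e'=y-X_{S'}\beta_{S'}$. We may assume that $|b|\le H\tau/k$, $|S'|\le p/2$ and $\max_ie_i'^2=O(\ell)$. Then $J$ is uniform on the complement of $S'$. Given $J$, the remaining entries of $X$ are independent. They are standard normal, except that

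$$X_{iJ}\sim N\{be'_i/(1+b^2),\ 1/(1+b^2)\}.$$

Let $\mathbb P_j$ be the law of the sampler's run when $J=j$, and let $\mathbb P_0$ be its law when all the remaining entries are standard normal. Each entry read in column $j$ contributes at most $b^2(1+e_i'^2)/2=O(H^2\ell/n_*)$ to $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)$. The sampler reads $o(pn_*/\ell)$ entries in total, so by the chain rule the average of these divergences over $j$ tends to zero.

Under $\mathbb P_0$, the first returned model equals $S'\cup\{j\}$ with probability at most $2/p$ on average over $j$. By Pinsker's inequality, the same average under $\mathbb P_j$ tends to zero. Letting $H\to\infty$ completes the proof. ∎
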